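\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\os}{\overline{s}}
\newcommand{\ot}{\overline{t}}

\title{On the Core of Reward-Penalty-Selection Games:\\ A Least-Squares Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a reward-penalty-selection game, a coalition earns a non-negative reward for each reward set it contains and pays a non-negative penalty for each penalty set it meets. A theorem of Gr\"af, Heller and Krumke identifies the core of such a game with the payment vectors induced by the flows of a prescribed value in a profit sharing graph. We give a short, self-contained proof. One identity shows that every such flow induces a core vector. Applied to a least-squares approximation of a given core vector, the same identity yields the converse. The proof uses no cuts, augmenting paths or duality, and it does not need the convexity of the game.
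\end{abstract}

\section{Introduction}

Suppose that a manufacturer buys materials in packages and turns them into products. A product earns its revenue only when all of its materials are at hand, whereas a package must be paid in full even if just one of its materials is used. To attribute the net profit to the materials, an accountant might divide each revenue among the materials of the product and each price among the materials of the package. Is the outcome always fair, and does every fair outcome arise in this way?

The choice of materials is the \emph{reward-penalty-selection problem} (cf.~\cite{HKK}). Gr\"af, Heller and Krumke~\cite{GHK} regard the materials as the players of a cooperative game, the \emph{reward-penalty-selection game} (RPS game). Here, fairness means membership in the \emph{core}: the whole profit is paid out, and no group of players gets less than it could earn alone. Building on Ackermann et al.~\cite{AEKS}, they characterize the core by flows in a network \cite[Theorems~3.2 and~3.3]{GHK}. This amounts to answering both questions with yes.

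The harder direction is to find a flow for a given core vector. The proof in~\cite{GHK} changes the capacities, applies the Max-Flow Min-Cut Theorem, estimates four types of cuts and ends with a saturation argument. One can shorten it by quoting Gale's feasibility theorem~\cite{Gale}. One can also show that RPS games are convex and quote that the core is additive on convex games (cf.~\cite{DK}), a tool that Grabisch and Tiwary~\cite{GT} recently used for another class of games. Either way, the work moves into the quoted result. Gale's theorem is a form of the Max-Flow Min-Cut Theorem, and additivity is usually derived from the description of the core as the convex hull of the marginal vectors (cf.~\cite{Shapley,Derks}). Without penalty sets, the answer to our two questions is the known fact that the core of a game with non-negative dividends equals its selectope (cf.~\cite{DHP}).

The closest direct argument we know is due to Chan, Louis, Tang and Zhang \cite[Section~4]{CLTZ}, who meet a feasibility problem of the same form when constructing a diffusion process on hypergraphs. They minimize the total surplus over a target vector, form a digraph of possible transfers, push surplus along its paths and examine the set of vertices reachable from a surplus. We use the same elementary transfers, but minimize the sum of the \emph{squared} deviations from the target. A single transfer between two players then gives the contradiction, so the digraph, the paths and the reachable set disappear. The device of minimizing a convex cost and inspecting a level set is classical, see Fujishige~\cite{Fujishige} for polymatroids and Hajek~\cite{Hajek} for load balancing. Our contribution is the resulting proof of the theorem of~\cite{GHK}, in which one identity serves both directions. Its only outside ingredient is that a continuous function attains its minimum on a non-empty compact set.

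Section~\ref{sec:game} introduces the game and answers the two questions above. Section~\ref{sec:core} translates the answers into flows, and Section~\ref{sec:outlook} contains closing remarks.

\section{The Reward-Penalty-Selection Game}\label{sec:game}

We recall the model of~\cite{GHK}. Rewards and penalties are natural numbers there, but we only need them to be non-negative.

\begin{definition}[RPS Games]
An \emph{RPS game} $(N,v)$ is specified by a finite set $N$ of players, non-empty reward sets $A_1,\dots,A_k\subseteq N$ with real rewards $a_i\geq 0$, and non-empty penalty sets $B_1,\dots,B_l\subseteq N$ with real penalties $b_j\geq 0$. The value of a coalition $S\subseteq N$ is
\[
v(S)\coloneqq\sum_{i:\,A_i\subseteq S}a_i-\sum_{j:\,B_j\cap S\neq\emptyset}b_j .
\]
\end{definition}

For $z\in\R^N$ we denote the entry of player $u$ by $z(u)$ and put $z(S)\coloneqq\sum_{u\in S}z(u)$. A payment vector $p\in\R^N$ belongs to the \emph{core} if it satisfies \emph{efficiency}, $p(N)=v(N)$, and \emph{coalitional rationality}, $p(S)\geq v(S)$ for all $S\subseteq N$. \emph{Individual rationality} is the case $|S|=1$.

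The next definition describes the accountant's procedure.

\begin{definition}[Splits]
A \emph{split} consists of non-negative vectors $x_1,\dots,x_k$, $y_1,\dots,y_l\in\R^N$, where $x_i$ vanishes outside $A_i$ and has sum $a_i$, and $y_j$ vanishes outside $B_j$ and has sum $b_j$. Its \emph{payment vector} is $q\coloneqq\sum_i x_i-\sum_j y_j$.
\end{definition}

\begin{lemma}\label{lem:identity}
The payment vector $q$ of any split satisfies
\begin{equation}\label{eq:identity}
q(S)-v(S)=\sum_{i:\,A_i\not\subseteq S}x_i(S)+\sum_{j:\,B_j\cap S\neq\emptyset}y_j(N\setminus S)
\end{equation}
for all $S\subseteq N$. In particular, $q$ lies in the core.
\end{lemma}

\begin{proof}
A reward set contributes $x_i(S)-a_i=0$ to the left-hand side if $A_i\subseteq S$, and $x_i(S)$ otherwise. A penalty set contributes $b_j-y_j(S)=y_j(N\setminus S)$ if it meets $S$, and nothing otherwise. This gives~\eqref{eq:identity}. The right-hand side is non-negative, and it is zero for $S=N$.
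\end{proof}

Each positive term in~\eqref{eq:identity} is money that a member of $S$ can hand to a player outside $S$. This observation proves the converse.

\begin{lemma}\label{lem:squares}
Every core vector $p$ is the payment vector of a split.
\end{lemma}

\begin{proof}
The splits form a compact set, which is non-empty because all $A_i$ and $B_j$ are. Choose a split whose payment vector $q$ minimizes $\sum_{u\in N}d(u)^2$, where $d\coloneqq q-p$, and suppose that $d\neq 0$. Since $q(N)=v(N)=p(N)$, the set $S\coloneqq\{u: d(u)>0\}$ is non-empty. Hence $q(S)>p(S)\geq v(S)$, so some term on the right of~\eqref{eq:identity} is positive.
\begin{itemize}
\item If it is $x_i(S)$, take $u\in S$ with $x_i(u)>0$ and $w\in A_i\setminus S$. Move an amount $\varepsilon$ from $x_i(u)$ to $x_i(w)$.
\item If it is $y_j(N\setminus S)$, take $w\notin S$ with $y_j(w)>0$ and $u\in B_j\cap S$. Move an amount $\varepsilon$ from $y_j(w)$ to $y_j(u)$.
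\end{itemize}
For small $\varepsilon>0$, the result is a split that pays $\varepsilon$ less to $u$, $\varepsilon$ more to $w$, and the same to all other players. The sum of squares changes by
\[
2\varepsilon\bigl(\varepsilon-d(u)+d(w)\bigr).
\]
As $d(u)>0\geq d(w)$, this is negative for small $\varepsilon$, contradicting minimality.
\end{proof}

\section{Characterization of Core Elements}\label{sec:core}

It remains to pass between splits and flows. The network is the one from \cite[Definition~3.1]{GHK}.

\begin{definition}[Profit Sharing Graph]
The \emph{profit sharing graph} of an RPS game has a source $s$, a sink $t$, two auxiliary nodes $\os$ and $\ot$, and a separate node for each player, each reward set and each penalty set. Its edges of finite capacity are
\[
\begin{array}{l|cccc}
\text{edge} & (s,A_i) & (B_j,t) & (s,\os) & (\ot,t)\\ \hline
\text{capacity} & a_i & b_j & \sum_j b_j & \sum_i a_i
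\end{array}
\]
Its edges of infinite capacity are $(A_i,u)$ for $u\in A_i$, $(u,B_j)$ for $u\in B_j$, $(\os,u)$ and $(u,\ot)$ for $u\in N$, and $(\os,\ot)$.
\end{definition}

A \emph{feasible flow} $f$ assigns to each edge a real number between zero and its capacity, such that inflow equals outflow at every node other than $s$ and $t$. Its \emph{value} is the outflow of $s$, which equals the inflow of $t$. As in~\cite{GHK}, we put $H\coloneqq\sum_i a_i+\sum_j b_j$ and say that $f$ \emph{induces} the payment vector
\[
p_f(u)\coloneqq f(u,\ot)-f(\os,u),\qquad u\in N.
\]
The following two statements are Theorems~3.2 and~3.3 of~\cite{GHK}.

\begin{theorem}[Core Elements]
If $f$ is a feasible flow of value $H$ in the profit sharing graph of an RPS game, then $p_f$ lies in the core.
\end{theorem}

\begin{proof}
The capacities of the edges leaving $s$ add up to $H$, and so do those of the edges entering $t$. Thus all these edges are saturated. By conservation at $A_i$ and $B_j$, the numbers $x_i(u)\coloneqq f(A_i,u)$ and $y_j(u)\coloneqq f(u,B_j)$, read as zero for missing edges, form a split. By conservation at the player nodes, its payment vector is $p_f$. Now apply Lemma~\ref{lem:identity}.
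\end{proof}

\begin{theorem}[Core Elements II]
For every core vector $p$ of an RPS game, the profit sharing graph carries a feasible flow $f$ of value $H$ with $p_f=p$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:squares}, some split has payment vector $p$. For all $i$ and $j$, send
\begin{align*}
x_i(u)&\text{ units along } s\to A_i\to u\to\ot\to t &&\text{for each } u\in A_i,\\
y_j(u)&\text{ units along } s\to\os\to u\to B_j\to t &&\text{for each } u\in B_j.
\end{align*}
The sum $f$ of these flows meets every finite capacity exactly, so it is feasible and has value $H$. Moreover, $p_f(u)=\sum_i x_i(u)-\sum_j y_j(u)=p(u)$.
\end{proof}

The algorithmic consequence \cite[Theorem~3.4]{GHK} now follows without a flow computation.

\begin{theorem}
Given the sets of an RPS game and integral rewards and penalties, one can find a core vector in polynomial time.
\end{theorem}

\begin{proof}
Assign each reward and each penalty entirely to one member of its set. Starting from the zero vector, $k+l$ additions and subtractions give the payment vector of this split. It lies in the core by Lemma~\ref{lem:identity}.
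\end{proof}

\section{Conclusion and Outlook}\label{sec:outlook}

Both directions of the flow characterization come from identity~\eqref{eq:identity}. The sign of its right-hand side puts the payment vector of every split in the core, and its terms show how to improve a split that misses a given core vector. Squaring matters when the receiving player has $d(w)=0$: a small transfer then leaves the total surplus unchanged, but still lowers the sum of squares. The flows we construct never use the edge $(\os,\ot)$, so the characterization remains true if this edge is deleted.

Lemma~\ref{lem:squares} is an existence statement. Its proof suggests approximating a split for a prescribed core vector by repeated transfers between two players. We have not analyzed the running time of this procedure.

\end{document}
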